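\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\KL}{\mathrm{KL}}

\title{On Three Chords and the Ordering of Binary Probability Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a classifier on unlabeled data can be estimated by thresholding a confidence score. \citet{maaz} showed that with two classes, six common scores rank probability vectors identically: the $L^\infty$ and $L^2$ norms, negative entropy, and the $L^1$, $L^2$ and Jensen--Shannon distances from the uniform vector. Their proof makes a separate monotonicity calculation for each of five scores. We give a simpler proof, which compares the slopes of three chords of an even convex function. It takes no derivatives and uses nothing about the Jensen--Shannon distance beyond its definition, because the inequality that orders the entropy also orders that distance.
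\end{abstract}

\section{Introduction}

A deployed classifier is seldom told whether it was right. Its accuracy must then be inferred from other evidence, such as the probability vectors that it outputs. The average thresholded confidence (ATC) method of \citet{garg} gives each vector a score, fits a threshold on labeled data, and counts the unlabeled points that fall below it.

Many scores are available, so it is useful to know when the choice has no effect. The main theorem of \citet[Theorem 1]{maaz} says that six standard scores are interchangeable in binary classification. This paper gives a short proof of that theorem.

\subsection{Related Literature}

Part of the theorem has long been familiar in active learning, where entropy, margin and maximum confidence are known to select the same queries for two classes \citep{settles}. The only proof of the full list that we know in print is that of \citet{maaz}. They write each score in terms of the larger probability and check five functions for monotonicity. The Jensen--Shannon check is left to the reader, and the formula displayed for it is that of a different divergence (see Section~\ref{binary}).

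A more uniform proof can be assembled from standard theory. A symmetric convex function is Schur-convex, and any two binary probability vectors are comparable under majorization \citep{moa}. This applies in particular to $f$-divergences from the uniform vector; see \citet{sason} and the references there. Equivalently, one can argue that a convex function increases strictly along a ray from its unique minimizer. In either form, one must show that the Jensen--Shannon divergence is convex. It is defined as a \emph{difference} of convex functions, so this takes a further argument, such as a second derivative or the log-sum inequality, along with a check of strictness.

Our ingredients are classical. The entropy formula for the Jensen--Shannon divergence appears in \citet{lin}, and \citet{burbea} studied the same midpoint gap for general convex functions; see also \citet{nielsen}. The monotonicity of chord slopes is a textbook fact, and it is also known that the midpoint gap of a convex function grows with the interval \citep{np,simic}. The right-hand inequality in \eqref{key} below is a strict instance of the latter fact. We take the reduction to one variable from \citet{maaz}.

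\textbf{Our Contribution.}
We observe that one chain of three chord slopes proves the whole theorem. Two of the six scores are affine in the natural parameter. The outer chords handle three more, and the middle chord handles the Jensen--Shannon distance. This removes both the separate calculations of the original proof and the extra convexity argument of the standard one.

\section{Theory}

\subsection{Background}

Let $\Delta^{k-1}\subset\R^k$ be the probability simplex and $u=(1/k,\dots,1/k)$ its center. A \emph{score function} is a map $s:\Delta^{k-1}\to\R$. With the convention $0\log 0=0$, the negative entropy and the Jensen--Shannon divergence are
\begin{equation}\label{defs}
N(p)=\sum_i p_i\log p_i,
\qquad
\JS(p,q)=\frac{N(p)+N(q)}{2}-N\Big(\frac{p+q}{2}\Big).
\end{equation}
The Jensen--Shannon distance is $\sqrt{\JS}$. We use natural logarithms; another base greater than $1$ only rescales these scores.

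The one fact we need about the logarithm is that $x\log x$ is strictly convex on $[0,1]$.\footnote{For completeness: the inequality $\log z<z-1$ for $z\ne1$, applied to $z=y/x$, gives $x\log x>x\log y+x-y$ for distinct $x,y>0$. This also holds when $x=0<y$. Average it over two distinct values of $x$, with positive weights and with $y$ their weighted mean. The right side becomes $y\log y$.}

\subsection{Orderings and Chords}

We use the terminology of \citet{maaz}.

\begin{definition}[Order-isomorphism]
Score functions $s$ and $\hat s$ are \emph{order-isomorphic} when $s(p)-s(q)$ and $\hat s(p)-\hat s(q)$ have the same sign (negative, zero or positive) for every $p,q\in\Delta^{k-1}$.
\end{definition}

ATC takes its threshold from among the scores of the validation points, and otherwise uses scores only by comparing them. Order-isomorphic scores therefore give the same estimate, provided that ties between thresholds are broken alike, say in favor of the smallest.

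Our only lemma is the usual restatement of strict convexity in terms of slopes.

\begin{lemma}[Chord Lemma]\label{chord}
Let $h$ be strictly convex on an interval, and let $m(x,y)=\frac{h(y)-h(x)}{y-x}$ be the slope of its chord over $[x,y]$, where $x<y$. If two chords satisfy $x\le x'$ and $y<y'$, then $m(x,y)<m(x',y')$.
\end{lemma}

\begin{proof}
For $x<y<z$, the point $(y,h(y))$ lies strictly below the chord over $[x,z]$, which says that $m(x,y)<m(x,z)<m(y,z)$. So moving either endpoint to the right raises the slope, and $m(x,y)<m(x,y')\le m(x',y')$.
\end{proof}

\subsection{The Case of Two Classes}\label{binary}

\begin{theorem}[\citealp{maaz}]\label{main}
On $\Delta^1$, with $u=(1/2,1/2)$, any two of these scores are order-isomorphic:
\begin{enumerate}
\item the maximum confidence $\|p\|_\infty$;
\item the norm $\|p\|_2$;
\item the distance $\|p-u\|_1$;
\item the distance $\|p-u\|_2$;
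\item the negative entropy $N(p)$;
\item the Jensen--Shannon distance $\sqrt{\JS(p,u)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write the points of $\Delta^1$ as $p(t)=(\frac12+t,\frac12-t)$ with $|t|\le\frac12$. Every score is even in $t$, so it suffices to show that each is strictly increasing on $[0,\frac12]$: all six then order vectors by $|t|$. On this interval, scores 1 and 3 are $\frac12+t$ and $2t$.

The squares of scores 2 and 4, and score 5 itself, have the form
\[
h(t)=\varphi(\tfrac12+t)+\varphi(\tfrac12-t),
\]
with $\varphi(x)=x^2$, $(x-\frac12)^2$ and $x\log x$ respectively. Each $\varphi$ is strictly convex, so $h$ is even and strictly convex on $[-\frac12,\frac12]$. Given $0\le a<b\le\frac12$, the chords of $h$ over
\[
[-b,-a],\qquad [a/2,\,b/2],\qquad [a,b]
\]
have strictly increasing slopes by Lemma~\ref{chord}. Multiplying these slopes by $b-a$ gives
\begin{equation}\label{key}
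h(a)-h(b)\;<\;2h(b/2)-2h(a/2)\;<\;h(b)-h(a).
\end{equation}
The outer terms give $h(a)<h(b)$, which settles scores 2, 4 and 5.

The right-hand inequality says that $h(t)-2h(t/2)$ is strictly increasing. Take $h(t)=N(p(t))$. The midpoint of $p(t)$ and $u$ is $p(t/2)$, so the definition \eqref{defs} reads
\[
2\,\JS(p(t),u)=h(t)-2h(t/2)+h(0).
\]
This increases strictly from $0$, and hence so does its square root, which settles score 6.
\end{proof}

The proof includes the center $a=0$ and the vertex $b=\frac12$ with no limiting argument. It also covers the Jensen--Shannon score with or without the square root.

\begin{remark}
For score 6, the expression displayed by \citet{maaz} is $\frac12[\KL(p\|u)+\KL(u\|p)]$, where $\KL(p\|q)=\sum_i p_i\log(p_i/q_i)$. This is half the Jeffreys divergence, which, unlike $\JS$, is infinite at the vertices. We have proved the theorem for the distance named in its statement. It also holds for the displayed expression, which at $p(t)$ equals $\frac t2\log\frac{1+2t}{1-2t}$. This is a product of two nonnegative, strictly increasing functions on $[0,\frac12)$, and is $+\infty$ at $t=\frac12$.
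\end{remark}

\subsection{The Case of More Classes}

The proof works because, up to exchanging the labels, $\Delta^1$ is a single segment starting at $u$. This is false for $k\ge3$, and so is the theorem, as \citet{maaz} observe. Their second theorem is that scores 2 and 4 remain order-isomorphic for every $k$, which they prove by comparing gradients. It is enough to expand a square: since $\langle p,u\rangle=\|u\|_2^2=1/k$ on the simplex,
\[
\|p-u\|_2^2=\|p\|_2^2-1/k .
\]

\section{Discussion and Conclusion}

We have derived the binary ordering theorem from the single chain \eqref{key}. Its inputs are symmetry and the strict convexity of the square and of $x\log x$. The standard convexity proof already needs these for scores 2, 4 and 5, and must then establish convexity and strictness for the Jensen--Shannon divergence. Here that score costs only one more chord.

The omitted convexity argument is not concealed in ours. The chain \eqref{key} holds for every even, strictly convex $h$, smooth or not. Hence every symmetric, strictly convex $F$ on $\Delta^1$, and also its midpoint gap
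\[
\frac{F(p)+F(u)}2-F\Big(\frac{p+u}2\Big),
\]
can be added to the list in Theorem~\ref{main}. Such a gap need not be convex. For example, $F(p)=\|p\|_2$ gives $h(t)=(\frac12+2t^2)^{1/2}$ and $h''=h^{-3}>0$, yet the second derivative of $h(t)-2h(t/2)$ at $t=\frac12$ is $1-\sqrt{128/125}<0$. The three chords therefore also order scores that are not convex. For binary ATC, all of these give the same estimate as maximum confidence.

\end{document}
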